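# A nearly cubic black-box lower bound for greedy bivariate decision tree induction with many classes

Claude

*Autonomous unpublished manuscript*

**Abstract**
Bollwein and Westphal grow decision trees by choosing, in every node, a bivariate oblique split that is optimal for a concave impurity measure. With $n$ samples and $m$ attributes, there are $O(m^2n^2)$ splits per level and up to $n$ levels. Earlier lower bounds treat a single split and leave open whether the levels can share their work. We show that in general they cannot. Let $m$ grow like a fixed power of $n$, or let $m=2$. For every $\epsilon>0$ there is a constant number of classes for which any algorithm that handles all concave impurity measures through evaluations needs $\Omega(m^2n^{3-\epsilon})$ evaluations in the worst case. This bound is unconditional. For algorithms tailored to gini impurity or entropy, we obtain the same exponents with polylogarithmically many classes, unless Max-SAT with polynomially many clauses of unrestricted width can be solved exponentially faster than by exhaustive search. Both bounds extend to depth-limited trees and to $d$-variate splits for fixed $d$. Conversely, the whole bivariate tree can be built in time $O(m^2n^2)$ for two classes, and in time $O(m^2n^{3-\delta_k})$ with $\delta_k>0$ for every fixed number $k$ of classes.

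**Keywords** Decision trees · Bivariate oblique splits · Multiclass classification · Branch and bound · Lower bounds

## 1 Introduction

Most decision trees are grown from the top down, with each node receiving a split of minimal impurity. Bollwein and Westphal [1] apply this scheme to bivariate oblique splits, that is, to rules of the form

$$aX_{j_1}+b\le X_{j_2}.$$

Their branch and bound algorithm accepts any number of classes and any concave impurity measure. In their experiments, the trees are smaller and more accurate than univariate trees in the style of CART [2] and C4.5 [3], but they take much longer to build. The authors point out that the cost of the search is incurred again in every internal node.

This repetition can be expensive. Suppose that $n$ points lie on a line and that two labels alternate along it. Gini impurity then removes one end point at a time, and the tree has depth $n-1$. Inspecting $O(m^2n^2)$ splits on each level of so deep a tree leads to a bound of $O(m^2n^3)$. However, the example also suggests a remedy. Consecutive nodes of a deep tree contain almost the same samples, so one may hope to reuse bounds and solutions from the parent.

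In this work, we determine how far this idea can go. The answer depends on the number of classes. Let $m$ and the number $H$ of levels be at most fixed powers of $n$, and let $\epsilon>0$.

- An algorithm that works for all concave impurity measures, and accesses the measure only by evaluating it, needs $\Omega(Hm^2n^{2-\epsilon})$ evaluations for the top $H\le n$ levels in the worst case. The number of classes is a constant depending on $\epsilon$ and the two powers. The bound also applies to branch and bound methods that prune by class counts, including the method of [1] (Theorems 3 and 4).
- For gini impurity or entropy and polylogarithmically many classes, any algorithm that saves a power of $n$ over $Hm^2n^2$ yields an exponential speed-up for Max-SAT with polynomially many clauses of unrestricted width (Theorem 5).
- For two classes, the entire tree can be built in time $O(m^2n^2)$. For every fixed number of classes, some power of $n$ can be saved over $m^2n^3$. For classification error, time $O(k^2m^2n^2)$ suffices with any number $k$ of classes (Theorem 7).

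The lower bounds are proved for $d$-variate splits with any fixed $d\ge1$, where $m^2n^2$ becomes $m^dn^d$. They therefore cover univariate trees as well.

## 2 Related work and contribution

Bivariate trees were studied by Lubinsky [4] and by Bioch et al. [5]. Kairgeldin and Carreira-Perpiñán [6] give more recent learning algorithms. An optimal split for one pair of attributes and a constant number of classes can be found in quadratic time by traversing a line arrangement [7], as Dobkin et al. [8] do for halfplane discrepancy. In general, $H$ levels of a $d$-variate tree need only $O(Hm^dn^d)$ evaluations of the impurity measure.

Existing lower bounds concern one split. Gajentaan and Overmars [9] and Matheny and Phillips [10] derive bounds for halfplane problems from the 3SUM and APSP hypotheses. Alman and Vassilevska Williams [11] have since refuted both hypotheses, and Fischer [12] rebases several geometric reductions on the detection of arithmetic progressions. The closest result is due to Munteanu et al. [13]. They show that minimizing the error of a halfspace in $\mathbb{R}^d$ takes $\Omega(n^d)$ sidedness queries, and time $n^{d-o(1)}$ under a conjecture on affine degeneracy. None of these bounds exceeds $n^2$ for bivariate splits. Results on entire trees, such as [14, 15], concern finding a small tree or the size of the greedy tree, rather than the cost of computing the latter.

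Our contribution is a training set on which the greedy algorithm poses itself a long sequence of nearly unrelated search problems. To our knowledge, it gives the first lower bounds for greedy bivariate induction that exceed the cost of one exhaustive split search by a power of $n$. We do not use the strong exponential time hypothesis for clauses of bounded width, which is refuted by the recently announced subexponential algorithms discussed in [16]. We know of no comparable algorithm for polynomially many clauses of unrestricted width, and only Theorem 5 relies on that problem being hard.

Several ingredients are borrowed. Alternating updates with queries is standard in lower bounds for dynamic problems [17]. Dividing the variables of a formula into groups follows Williams [18], encoding assignments by residues goes back to Stockmeyer and Meyer [19], and approximating a disjunction by a Chebyshev polynomial is due to Nisan and Szegedy [20]. Hiding a local change of the objective is a classical oracle argument [21], and our use of lattice points on spheres follows Behrend [22]. The upper bounds combine Chazelle's cuttings [23] with the usual device of rebuilding only the smaller part and with a variant of Szemerédi's cube lemma [24].

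## 3 Preliminaries

### 3.1 Greedy decision tree induction

A training set consists of $n$ points in $\mathbb{R}^m$ with labels from $k$ classes. Points may be repeated. A *$d$-variate split* is a partition into two non-empty parts by a linear inequality in at most $d$ attributes.

Following Algorithm 1 of [1], a node is a leaf if it is pure or if all its samples have the same attribute values. Every other node is divided by a split of minimal impurity. Any tree obtained in this way is called a *greedy tree*. Ties may be broken arbitrarily. The *top $H$ levels* consist of the splits at depths $0,\dots,H-1$.

### 3.2 Concave impurity measures

Let $\mathcal{P}_k$ be the probability simplex. A *concave impurity measure* is a concave function $\varphi:\mathcal{P}_k\to\mathbb{R}_{\ge0}$ that vanishes at the vertices. Examples are gini impurity $1-\sum_j p_j^2$, entropy $-\sum_j p_j\ln p_j$ and classification error $1-\max_j p_j$. For a vector $x$ of class counts, let $I(x)=\|x\|_1\varphi(x/\|x\|_1)$ and $I(0)=0$. This function is concave and positively homogeneous. A split with count vectors $x$ and $x'$ has impurity $I(x)+I(x')$.

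A *black-box algorithm* has unrestricted access to the training set, but learns about $\varphi$ only by evaluating it at adaptively chosen points of $\mathcal{P}_k$. For every concave impurity measure, it must return the requested levels of a greedy tree with probability at least $2/3$.

Unmarked norms are Euclidean, and $\mathbf{e}_l$ is the $l$-th unit vector.

## 4 Lower bounds for greedy tree induction

### 4.1 General outline

Our training set has three parts. A heavy *ballast* forms the floor and the ceiling of a corridor. Several *columns* cross the corridor, so that a hyperplane running through it reads one table entry from each column. A *queue* lies above the ceiling, and the greedy algorithm removes it piece by piece. These removals change the class counts above the corridor and thereby present one query after another.

The difficulty is that two very different kinds of split must have almost the same impurity. One removes a tiny piece of the queue, while the other cuts the data roughly in half. The near tie must persist as the queue shrinks and as the hyperplane moves. We arrange this with the counter of Section 4.3. Sections 4.4 and 4.5 construct and analyze the training set, and Sections 4.6 and 4.7 derive the lower bounds.

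### 4.2 Preliminary definitions

Throughout Section 4, $\varphi$ is gini impurity or entropy. We fix positive integers $d$ and $g$, let $K$ be a sufficiently large integer and put $N=K^{2g}$. Asymptotic notation refers to $K\to\infty$, with constants depending only on the fixed parameters.

**Sites** Let $D$ and $U$ be positive integers. We use $2D$ classes $1^\pm,\dots,D^\pm$. A *site* with *charge* $v\in\mathbb{Z}^D$, where $\|v\|_\infty<U$, consists of $2DU$ samples at one point. Of these, $U\pm v_b$ have class $b^\pm$. No split can divide a site.

Let $S$ be a non-empty set of $|S|$ sites with total charge $v(S)$. Its class distribution is

$$p(S)=\frac{1}{2D}(\mathbf{1}+x,\ \mathbf{1}-x),\qquad x=\frac{v(S)}{U|S|}.$$

Define $F(S)=U^2|S|\sum_b f(x_b)$, where $f(y)=y^2$ for gini impurity and

$$f(y)=(1+y)\ln(1+y)+(1-y)\ln(1-y)=\sum_{j\ge1}\frac{y^{2j}}{j(2j-1)}$$

for entropy. The frequency-weighted impurity of $S$ is a constant multiple of $|S|$, minus $F(S)/(DU)$ for gini impurity or minus $F(S)/U$ for entropy. Hence, an optimal split $(S,S')$ maximizes the *score* $F(S)+F(S')$. Since $y^2\le f(y)\le y^2+y^4$ on $[-1,1]$,

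$$\frac{\|v(S)\|^2}{|S|}\le F(S)\le\frac{\|v(S)\|^2}{|S|}\left(1+\frac{\|v(S)\|^2}{U^2|S|^2}\right).\tag{1}$$

**Table systems** A *table system* consists of the following data:

- Positive integers $m_0$, $R\le N$ and $D_0\le K$, and an integer threshold $0\le\Psi^*\le K^3$.
- A non-empty set $\mathcal{C}$ of at most $K$ columns. Column $c$ has a *base point* $\tau_c\in\mathcal{P}_d$ and *shifts* $\xi_{c,l}(j)\in\{0,\dots,K\}$ for $1\le l\le d$ and $0\le j<m_0$.
- For each column, a *table* $u_c(0),\dots,u_c(2N)\in\mathbb{Z}^{D_0}$ with $\|u_c(i)\|\le K$ and $u_c(0)=u_c(2N)=0$.
- *Queries* $q_0,\dots,q_{R-1}\in\mathbb{Z}^{D_0}$ with a common norm of at most $K$.

Let $h\in(0,N)^d$ and $j\in\{0,\dots,m_0-1\}^d$. A *reading* of $(h,j)$ is a tuple of table indices $(i_c)_{c\in\mathcal{C}}$ with

$$\Big|\,i_c-\langle\tau_c,h\rangle-\sum_{l}\xi_{c,l}(j_l)\Big|\le1\quad\text{for all }c.\tag{2}$$

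Its *value in round $t$* is

$$\Psi_t=\|u\|^2+\|q_t-u\|^2,\qquad u=\sum_{c\in\mathcal{C}}u_c(i_c).$$

### 4.3 A counter on a sphere

By (1), we can keep $F(S)$ almost constant if $\|v(S)\|^2$ follows $|S|$ linearly. The next theorem allows this with few coordinates and small charges.

**Theorem 1** *Fix an integer $r\ge1$ and let $B=K^r$. There are vectors $A,x(0),\dots,x(B^2-1)\in\mathbb{Z}^{2r+7}$ of norm $O(B)$ such that all $x(J)$ have the same norm, $\langle A,x(J)\rangle=J$, and*

$$\|x(J)-x(J')\|=O(K+|J-J'|/B).$$

*Proof* Write $J=By+\sum_{b<r}y_bK^b$ with $0\le y<B$ and $0\le y_b<K$. Put $y'=\lfloor\sqrt{2B^2-y^2}\rfloor$ and $\rho=2B^2-y^2-y'^2$. Then $0\le\rho<3B$, so $\lfloor\rho/2\rfloor=\sum_{b\le r}\rho_bK^b$ with digits $0\le\rho_b<K$.

The first $2r+3$ coordinates of $x(J)$ are $y$, $y'$, the digits $y_b$, and the numbers $K^b+\rho_b$. Their squares add up to

$$2B^2+\sum_{b\le r}K^{2b}+\Big(\sum_b y_b^2+\sum_b\rho_b^2-(\rho\bmod2)\Big).$$

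The bracket lies in $[-1,(2r+1)K^2]$. By Lagrange's four-square theorem, four further coordinates of size $O(K)$ raise it to exactly $(2r+1)K^2$.

Let $A$ have entry $B$ at $y$, entry $K^b$ at $y_b$, and zeros elsewhere. The function $\sqrt{2B^2-y^2}$ is 1-Lipschitz on $[0,B]$. Thus, passing from $J$ to $J'$ changes $y$ and $y'$ by $O(1+|J-J'|/B)$ and every other coordinate by $O(K)$. □

With $a_0=\|A\|^2+\|x(0)\|^2$, we obtain

$$\|A\pm x(J)\|^2=a_0\pm2J.\tag{3}$$

### 4.4 Construction of the training set

Given a table system, we set

$$L=K^2,\quad U=K^7,\quad B=K^{g+7},\quad Z=K^2B,\quad s=dK^{13}N,$$

$$\lambda=U^2\big(f(2K^3/U)+f(1/U)\big)=(4+o(1))K^6.$$

Note that $B^2=K^{14}N$ and $Z^2=o(\lambda s)$. We add a column $*$ with zero shifts, whose base point is the mean of the other base points. Let $\kappa=|\mathcal{C}|+1$.

**Positions** There are $m=dm_0$ attributes $X_{l,j}$, and we call $l$ the *type* of $X_{l,j}$. A site with base point $\tau$ and *height* $\eta$ has attribute values

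$$X_{1,j}=N^2\tau_1+\eta,\qquad X_{l,j}=N^2\tau_l\quad(l>1).$$

For a site in column $c$, we subtract $\xi_{c,l}(j)$ from $X_{l,j}$. When placing the sites, we move each base point by $O(N^{-2})$ within $\mathcal{P}_d$ so that $N^2\tau$ is integral. The sites are as follows.

- Each of the $\kappa$ columns has $2N$ sites, at heights $\frac12,\frac32,\dots,2N-\frac12$.
- For each $l$, a *lower corner* at height $0$ and an *upper corner* at height $N$ have base point $\mathbf{e}_l$. Each corner consists of $s/d$ coincident sites. The lower and upper corners form the lower and upper ballast, respectively.
- The queue has $LR$ sites with base point $\mathbf{e}_1$, at heights $2N+1,\dots,2N+LR$.

The number of sites outside the ballast is $\Lambda=2N\kappa+LR\le2K^2N$.

**Charges** The coordinates of a charge form several groups. There are $D_0$ *test* coordinates, two *counters* as in Theorem 1, twelve *padding* coordinates, and three single coordinates called *brake*, *beat* and *idle*. Thus, $D=D_0+O(1)$. Unspecified entries are zero. For a real $y\ge0$, let $[y]$ be a non-negative integer within distance one of $y$. All counter arguments below are $O(K^8N)$ and hence less than $B^2$.

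The $i$-th lowest site of column $c\in\mathcal{C}$ has test charge $u_c(i)-u_c(i-1)$. Put $y(i)=x([\lambda\kappa i/2])$. The $i$-th lowest site of column $*$ has charge $y(i)-y(i-1)$ in the first counter. In that counter, the lower ballast receives $A+y(0)$ and the upper ballast receives $A-y(2N)$.

For the queue, we define a lattice path $P_0,\dots,P_{LR}$. Let $q_R=q_{R-1}$. The point $P_{Lt}$ has test part $q_t$, second counter $A-x([\lambda Lt/2])$ and brake $Z$. Along the whole path, the beat is $\pm K^3$ and the idle coordinate is $0$ or $1$. Every step flips the sign of the beat and changes exactly one other coordinate by $\pm1$. The $L$ steps from $P_{Lt}$ to $P_{L(t+1)}$ are these:

1. The first step lowers the brake to $Z-1$.
2. The next steps move the test part and the second counter monotonically to their new values. The Euclidean distance is $O(K)$, so this takes $O(K^{3/2})$ steps.
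3. All remaining steps but one toggle the idle coordinate.
4. The last step restores the brake to $Z$.

The $z$-th highest queue site has charge $P_{z-1}-P_z$. In particular, $F$ equals $\lambda$ on every single queue site. The upper ballast receives $P_{LR}$, and the lower ballast receives brake $-Z$.

It remains to choose the padding. Put

$$\begin{aligned}
C^+&=2a_0+Z^2+K^6-\lambda\Lambda+\Psi^*,\qquad C^-=a_0+Z^2,\\
C^0&=\|q_0\|^2+4\|A\|^2+a_0+K^6-\lambda(\Lambda-1),
\end{aligned}$$

and solve

$$n_1+n_3=\lambda s-C^+,\quad n_2+n_3=\lambda s-C^-,\quad n_1+n_2+4n_3=2\lambda s-C^0.\tag{4}$$

We get $n_3=Z^2+O(B^2)$ and $n_1,n_2=(1-o(1))\lambda s$, so all three numbers are positive. Choose $w_1,w_2,w_3\in\mathbb{Z}^4$ with $\|w_b\|^2=[n_b]$. The upper ballast receives padding $(w_1,0,w_3)$, and the lower ballast receives $(0,w_2,w_3)$.

Each ballast divides its total charge equally among its $d$ corners, up to rounding. Since this charge has norm $O(\sqrt{\lambda s})=o(s)$, the individual sites can be given entries in $\{0,\pm1\}$. Every site of the construction then has a charge of norm $O(K^3)=o(U)$.

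The number of samples satisfies

$$N\le n=2DU(2s+\Lambda)\le K^{22}N.\tag{5}$$

After doubling, all attribute values are integers with $O(\log n)$ bits. The training set can be written down in time $mn(\log n)^{O(1)}$. Indeed, $O(\log n)$ bits of $\lambda$ suffice, the small four-square representations of Theorem 1 can be tabulated, and each $w_b$ can be found from a table of sums of two squares.

### 4.5 Behavior of the greedy algorithm

Let $\Omega_z$ consist of all sites except the $z$ highest ones of the queue. For $z<LR$, the *peeling split* of $\Omega_z$ separates the highest remaining queue site from $\Omega_{z+1}$. It is realized by any attribute of type 1. A *corridor split* separates the upper ballast from the lower ballast. We denote its sides by $S^+$ and $S^-$, and let $i_c$ be the number of sites of column $c$ in $S^-$.

**Theorem 2** *For sufficiently large $K$ and every $0\le z<LR$, the $d$-variate splits of $\Omega_z$ have the following properties.*

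*(a) For each corridor split, $(i_c)_{c\in\mathcal{C}}$ is a reading of some $(h,j)$. Conversely, each $(h,j)$ has a reading that arises from a corridor split.*

*(b) If $z=Lt$, the score of a corridor split minus the score of the peeling split is $(\Psi_t-\Psi^*+O(1))/s$.*

*(c) If $L$ does not divide $z$, every corridor split is strictly worse than the peeling split.*

*(d) Every split of neither kind is strictly worse than the peeling split.*

*Proof* (a) Describe $S^+$ by $\sum\alpha_{l,j}X_{l,j}>\alpha_0$, with no site on the hyperplane, and let $\alpha_l=\sum_j\alpha_{l,j}$. The corners give $\alpha_lN^2<\alpha_0<\alpha_lN^2+\alpha_1N$ for all $l$. Thus, we may scale to $\alpha_1=1$. Then $h_l=\alpha_0-\alpha_lN^2$ lies in $(0,N)$, and

$$\alpha_l=1+(h_1-h_l)/N^2=1+O(1/N).$$

All $\alpha_l$ are non-zero, so the split uses exactly one attribute $X_{l,j_l}$ of each type. The queue lies in $S^+$. A site of column $c$, with rounded base point $\tilde\tau_c$, lies in $S^+$ exactly if its height exceeds

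$$\langle\tilde\tau_c,h\rangle+\sum_l\alpha_l\xi_{c,l}(j_l)=\langle\tau_c,h\rangle+\sum_l\xi_{c,l}(j_l)+O(K/N).$$

This number lies in $[0,2N]$, so it differs from $i_c$ by at most $\frac12$. Hence, (2) holds, also for $c=*$. Conversely, for any $(h,j)$ the same formulas define a corridor split.

(b) Define $E(S)=\|v(S)\|^2-\lambda|S|$. If $|S|\ge s$ and $\|v(S)\|^2=O(\lambda s)$, then (1) and $\lambda\le U$ give

$$F(S)=\lambda+E(S)/|S|+O(1/s).\tag{6}$$

Let $J=[\lambda\kappa i_*/2]$, and let $\Sigma$ be the sum of all $\kappa$ indices $i_c$. By (2) and the choice of the base point of $*$, we have $\Sigma=\kappa i_*+O(K^2)$. Therefore, $\zeta=\lambda\Sigma-2J$ is $O(K^8)$.

The charges along the columns and the queue telescope. The test parts of $v(S^-)$ and $v(S^+)$ are $u$ and $q_t-u$. Their first counters are $A+x(J)$ and $A-x(J)$. Using (3) and (4), we obtain

$$\begin{aligned}
\|v(S^-)\|^2&=\|u\|^2+2J+\lambda s+O(1),\\
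\|v(S^+)\|^2&=\|q_t-u\|^2-\Psi^*-2J+\lambda(s+\Lambda-Lt)+O(1),\\
\|v(\Omega_{z+1})\|^2&=\lambda(2s+\Lambda-Lt-1)+O(1).
\end{aligned}$$

For the last line, note that $\Omega_{z+1}$ has test part $q_t$, first counter $2A$ and brake $-1$. Since $|S^-|=s+\Sigma$ and $|S^+|=s+\Lambda-Lt-\Sigma$, it follows that

$$E(S^-)=\|u\|^2-\zeta+O(1),\qquad E(S^+)=\|q_t-u\|^2-\Psi^*+\zeta+O(1),$$

and $E(\Omega_{z+1})=O(1)$. Moreover, $E(S^\pm)=O(K^8)$ and $|S^\pm|=s(1+O(K^{-11}))$. By (6), the corridor split has score $2\lambda+(\Psi_t-\Psi^*+O(1))/s$, and the peeling split has score $2\lambda+O(1/s)$.

(c) Let $Lt<z<L(t+1)$, and compare with the same hyperplane on $\Omega_{Lt}$. The side $S^-$ is unchanged. In $S^+$, the brake has dropped from $Z$ to $Z-1$. The test part and the second counter, which have norm $O(B)$, have moved by $O(K)$, and fewer than $L$ sites have been removed. Thus, $E(S^+)=-2Z+O(KB)$. The brake of $\Omega_{z+1}$ is $0$ or $-1$, so $E(\Omega_{z+1})=O(KB)$. As $Z=K^2B$, the claim follows from (6).

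(d) Each column lies on a line in attribute space, and so does the queue. Therefore, the non-ballast sites on one side of a split form a set $Y$ with at most one contiguous segment from each. The beat of $v(Y)$ has absolute value at most $2K^3$, and is zero if $Y$ avoids the queue. The test part has norm $O(K^2)$.

By Theorem 1, a segment of $b\le2N$ sites of column $*$ contributes squared norm $O(K^2+K^{14}b^2/B^2)$. A segment of $b\le K^2N$ queue sites contributes $O(K^2+K^{12}b^2/B^2)$ in the second counter. Both expressions are $O(K^2+b)$. Apart from the beat, $v(Y)$ thus has squared norm $O(K^4+|Y|)$. Also, since all charges have norm $o(U)$, (1) gives $F(S)=(1+o(1))\|v(S)\|^2/|S|$ for every $S$.

Consider a side with $a$ upper and $b$ lower corners, where $a+b>0$. Up to an error of norm $o(\sqrt{\lambda s})$, its charge is the padding $(aw_1,bw_2,0)/d$. It has $(1+o(1))(a+b)s/d$ sites. Its contribution to the score is therefore

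$$\frac{\lambda}{d}\left(a+b-\frac{2ab}{a+b}\right)+o(\lambda).\tag{7}$$

In particular, the peeling split has score $(2+o(1))\lambda$.

Suppose that both sides of a non-corridor split contain corners. Then one side has $a,b\ge1$, and (7) bounds the score by $(2-1/d+o(1))\lambda$.

Otherwise, one side is a set $Y$ as above, and the other contributes $(1+o(1))\lambda$. The queue lies on a ray starting at an upper corner, so its intersection with $Y$ is a top segment. Unless the split is the peeling split, $Y$ either avoids the queue or has at least two sites. In both cases $F(Y)\le(\frac12+o(1))\lambda$. □

Thus, the greedy algorithm keeps peeling as long as all readings have values below $\Psi^*$ by a large enough constant. It takes a corridor split once one of these has a value above $\Psi^*$ by such a constant.

### 4.6 Lower bounds for general concave impurity measures

We first choose a table system in which a great many corridor splits lose narrowly in every round. Each of them can be made to beat the peeling split by a local change of the impurity measure.

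**Theorem 3** *Fix $d\ge1$, $\mu\ge0$, $0<\nu\le1$ and $\epsilon>0$, and let $\varphi$ be gini impurity or entropy. There is a constant $k$ and, for infinitely many $n$, a training set with $n$ samples, at most $dn^\mu$ attributes and $k$ classes with the following property. When run with $\varphi$, every black-box algorithm for the top $\lceil n^\nu\rceil$ levels of a greedy $d$-variate tree makes at least*

$$n^{d\mu+d+\nu-\epsilon}$$

*evaluations in expectation. This holds even if the algorithm only has to be correct for symmetric, strictly concave measures.*

*Proof* Choose $g>1/\nu$, and put $m_0=\lfloor N^\mu\rfloor$ and $R=\lfloor N^\nu/L\rfloor$. Then $m\le dn^\mu$ and $LR\le n^\nu$.

Let $K_0=\lceil\sqrt K\rceil$ and $\Delta=\lfloor K^{1/4}\rfloor$. For $0\le a\le N$, write $a$ with $4g+1$ digits in base $K_0$. Append four integers that raise the squared norm to $(4g+1)K_0^2$, and multiply by $\Delta$. The resulting vectors $\sigma(a)$ have a common norm $O(K^{3/4})$ and pairwise distances at least $\Delta$.

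For each type $l$, we use one column with base point $\mathbf{e}_l$ and no shifts. For each base-$K_0$ digit position of $j_l$, we use one more column with base point $\mathbf{e}_1$. Its shift for type $l$ is three times that digit, and its other shifts are zero. This is a constant number of columns.

Each column has its own test coordinates, and so do the queries. For $0<i<2N$, let $u_c(i)=\sigma(a)$, where $a$ is the integer nearest to $i/3$. Let $q_t=\sigma(t)$. Then $D$ and $k=2D$ are constants. Every reading has value at most $\Psi_0=(2|\mathcal{C}|+1)\|\sigma(0)\|^2$, and we set $\Psi^*=\Psi_0+\Delta$. By Theorem 2, every greedy tree for $\varphi$ starts with all $LR$ peeling splits.

A *candidate* is a triple $\chi=(t,a,j)$ with $0\le t<R$, $a\in\{1,\dots,\lfloor N/4\rfloor\}^d$ and $j\in\{0,\dots,m_0-1\}^d$. We associate with it a corridor split of $\Omega_{Lt}$ that gives a reading of $(3a,j)$. This reading has value $\Psi_0$. Hence, the impurity of the candidate exceeds that of the peeling split by at most $2\Delta/(Us)$.

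Let $p_\chi=p(S^+)$ and $\gamma=1/(\sqrt2DU)$. For any two sets of sites,

$$\|p(S)-p(S')\|=\gamma\left\|\frac{v(S)}{|S|}-\frac{v(S')}{|S'|}\right\|.$$

The test part of $s\,v(S^+)/|S^+|$ is $q_t-u+o(1)$. The code vectors that make up $q_t-u$ determine $t$, $a$ and $j$. Therefore, the closed balls of radius $\rho=\gamma\Delta/(4s)$ around the points $p_\chi$ are pairwise disjoint. Let $\mathcal{B}_\chi$ be the union of the images of the ball around $p_\chi$ under all permutations of the classes. Every point lies in at most $k!$ of these regions.

All points of $\mathcal{B}_\chi$ have distance $(1+o(1))\gamma\sqrt{\lambda/s}$ from the uniform distribution. For the two sides of the peeling split of $\Omega_{Lt}$, this distance is $(1+o(1))\gamma\sqrt{\lambda/(2s)}$ and at least $\gamma$, respectively. Their distributions thus lie outside $\mathcal{B}_\chi$.

Let $\ell_\chi$ be the affine function tangent to $\varphi$ at $p_\chi$. Both measures satisfy

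$$\varphi(p)\le\ell_\chi(p)-\tfrac12\|p-p_\chi\|^2.$$

For gini impurity this is immediate, and for entropy it follows from Pinsker's inequality. With $\pi$ ranging over the permutations of the classes, define

$$\varphi_\chi(p)=\tfrac12\varphi(p)+\tfrac12\min\Big\{\varphi(p),\ \min_\pi\ell_\chi(\pi p)-\tfrac12\rho^2\Big\}.$$

This function is symmetric and strictly concave. It lies between $\varphi-\rho^2/4$ and $\varphi$, and it equals $\varphi$ outside $\mathcal{B}_\chi$. Since $\mathcal{B}_\chi$ is within $o(1)$ of the uniform distribution, $\varphi_\chi$ is a concave impurity measure.

Replacing $\varphi$ by $\varphi_\chi$ leaves the impurity of the peeling split of $\Omega_{Lt}$ unchanged. It lowers the impurity of the candidate by at least

$$2DUs\cdot\frac{\rho^2}{4}=\frac{\Delta^2}{64DUs}>\frac{2\Delta}{Us}.$$

Consequently, no greedy tree for $\varphi_\chi$ starts with all $LR$ peeling splits.

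A correct algorithm returns these peeling splits with probability at least $2/3$ under $\varphi$, and with probability at most $1/3$ under $\varphi_\chi$. With the same random bits, the two runs agree until a point of $\mathcal{B}_\chi$ is evaluated. Hence, the run with $\varphi$ evaluates such a point with probability at least $1/3$. Summing over all candidates and dividing by $k!$ gives $\Omega(N^{d\mu+d+\nu}/K^2)$ evaluations in expectation. By (5), this is at least $n^{d\mu+d+\nu-\epsilon/2}$ if $g$ is large enough. □

The same training sets defeat branch and bound, whatever the shape of its subproblems. As in [1], let $n_L$ and $n_U$ be the class counts that a subproblem fixes on the two sides, and let $n_I$ be the undecided counts. A *count bound* is any lower bound on

$$\min\{I(n_L+y)+I(n_U+n_I-y):y\in\mathbb{Z}^k,\ 0\le y\le n_I\}.\tag{8}$$

The bounds in Theorems 4–6 of [1], including those specific to entropy and gini impurity, are count bounds.

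**Theorem 4** *Suppose that, in every node, a procedure accounts for each split in one of two ways. It either evaluates the split, or discards a subproblem that contains it and has a count bound at least the optimal impurity of that node. On the training sets of Theorem 3, the top $\lceil n^\nu\rceil$ levels require at least $n^{d\mu+d+\nu-\epsilon}$ evaluated splits and discarded subproblems in total.*

*Proof* Regard an evaluated split as a subproblem with $n_I=0$. For every concave measure, (8) is attained at a corner of the box $0\le y\le n_I$. Attach to each subproblem the at most $2^{k+1}$ class distributions occurring at these corners.

Suppose that the subproblem accounting for a candidate $\chi$ has no attached distribution in $\mathcal{B}_\chi$. Then (8) has the same value for $\varphi$ and $\varphi_\chi$, so the candidate cannot beat the peeling split under $\varphi_\chi$. This contradicts the preceding proof. Thus, each subproblem accounts for at most $2^{k+1}k!$ candidates. □

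This covers the exact algorithm of [1] with either branching strategy. Its node exploration criteria either enumerate the partitions of a subproblem or evaluate splits that attain (8).

### 4.7 Lower bounds for specific impurity measures

An algorithm designed for gini impurity or entropy might exploit the formula of the measure in other ways. The next theorem shows what such an algorithm would achieve.

**Theorem 5** *Fix $d\ge1$, $\mu\ge0$, $0<\nu\le1$ and $\epsilon>0$, with $\mu$ and $\nu$ rational, and let $\varphi$ be gini impurity or entropy. Suppose that the top $\lceil n^\nu\rceil$ levels of a greedy $d$-variate tree can be computed in time $n^{d\mu+d+\nu-\epsilon}k^{O(1)}$ for all training sets with at most $dn^\mu$ attributes and $O(\log n)$-bit integer values. Then there is $\delta>0$ such that, for every constant $c_0$, Max-SAT with $V$ variables and at most $V^{c_0}$ clauses of unrestricted width can be solved in time $O(2^{(1-\delta)V})$.*

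*Proof* Let the formula have $Q$ clauses. It suffices to decide, for each $0\le\theta\le Q$, whether some assignment violates at most $\theta$ of them. Put $\omega=d\mu+d+\nu$.

Divide the variables into a *time group* of size $\lfloor\nu V/\omega\rfloor$, $d$ *attribute groups* of size $\lfloor\mu V/\omega\rfloor$, and $d$ *height groups* of size $V/\omega+O(1)$. The rounds $t$ enumerate the assignments of the time group. The indices $j_l$ enumerate those of the $l$-th attribute group. This defines $R$ and $m_0$.

Let $g_0=\lceil2/\nu\rceil$, let $g>g_0$ be a large constant, and put $K=\lceil2^{V/(\omega(2g-g_0))}\rceil$. Then $N\ge K^{g_0}2^{V/\omega}$, so $LR\le N^\nu$ and $m_0\le N^\mu$. Every quantity of size $2^{o(V)}$ is eventually less than $K$.

*Blocks.* Cut each attribute group and each height group into as few blocks of at most $\beta=\lceil\sqrt V\rceil$ variables as possible. There are $r=\Theta(\sqrt V)$ blocks. Give each height block its own prime in $[2^\beta,2^{\beta+1}]$. An integer $a_l$ assigns to each block of height group $l$ the lowest bits of its residue modulo the prime of that block. Let $\Pi=2^{V/\omega+O(\sqrt V)}$ be the largest product of the primes of one group. By the Chinese remainder theorem, $a\in\{1,\dots,\Pi\}^d$ produces all assignments of the height groups.

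*Clauses.* Let $\ell=\lceil V^{1/3}\rceil$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put

$$\psi(y)=r^\ell\,T_\ell\big((r+1-y)/r\big),\qquad\Gamma=\psi(0).$$

The polynomial $\psi$ has integer coefficients, and $r^\ell\le\Gamma\le(4r)^\ell$. We have $|T_\ell|\le1$ on $[0,1]$ and $T_\ell(1+1/r)\ge\frac12(1+\sqrt{2/r})^\ell$. Therefore,

$$|\psi(y)|\le2^{-\Omega(V^{1/12})}\Gamma=o(\Gamma/Q)\qquad\text{for }y=1,\dots,r.\tag{9}$$

Let $z_{C,b}\in\{0,1\}$ indicate whether the assignment of block $b$ satisfies clause $C$. Newton's formula gives

$$\psi\Big(\sum_b z_{C,b}\Big)=\sum_{|c|\le\ell}\psi_{|c|}\prod_{b\in c}z_{C,b},\tag{10}$$

where $c$ ranges over sets of blocks and $\psi_i$ is the $i$-th forward difference of $\psi$ at zero. These differences are integers of absolute value at most $2^\ell\Gamma$.

*Columns.* We create one column for each set $c$ in (10). Let $M_{c,l}$ be the product of the primes of those blocks of $c$ that belong to height group $l$. Put

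$$W_{c,l}=\prod_{l'\ne l}M_{c,l'},\qquad W_c=\sum_lW_{c,l},\qquad\tau_c=(W_{c,1},\dots,W_{c,d})/W_c.$$

The integer $Y=\sum_lW_{c,l}a_l$ determines every $a_l$ modulo $M_{c,l}$, because $W_{c,l}$ is invertible modulo $M_{c,l}$ and the other terms vanish. Hence, $Y$ determines the assignments of all height blocks in $c$.

Number the attribute blocks of $c$ from zero. If block number $i$ has binary value $y$, it contributes $7\cdot2^{i\beta}y$ to the shift of its type. The total shift $\xi$ is a multiple of 7 below $7\cdot2^{\ell\beta}$, and it determines the assignments of all attribute blocks in $c$.

Let $G=7d\,2^{\ell(2\beta+1)}=2^{o(V)}$, so that $G/W_c\ge7\cdot2^{\ell\beta}$. The *marks* of column $c$ are the numbers $GY/W_c+\xi$, for integers $W_c\le Y\le W_c\Pi$ and possible total shifts $\xi$. Different pairs $(Y,\xi)$ give marks at distance at least 7, and all marks lie in $[4,N]$. Each mark decodes, as just described, to an assignment of the blocks in $c$.

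There are two test coordinates for each clause. If $i$ is within distance 3 of a mark, then $u_c(i)$ has entry $\psi_{|c|}\prod_{b\in c}z_{C,b}$ in the first coordinate of each clause $C$, evaluated at the decoded assignment. All other entries are zero. In the two coordinates of $C$, the query $q_t$ is $(\Gamma,2\Gamma)$ if the assignment $t$ satisfies $C$, and $(2\Gamma,\Gamma)$ otherwise.

Finally, we add $d$ *ruler* columns with base points $\mathbf{e}_1,\dots,\mathbf{e}_d$, no shifts, and one new test coordinate each. A ruler has entry $K$ if its index is within distance 1 of $\{G,2G,\dots,\Pi G\}$, and entry zero otherwise. We set

$$\Psi^*=2dK^2+5\Gamma^2Q-(2\theta+1)\Gamma^2.$$

The number of columns, the shifts and all norms except those of the ruler entries are $2^{o(V)}$. Thus, we have a table system with $D_0=2Q+d$.

*Correctness.* Consider a reading of $(h,j)$. If some ruler reads zero, then $\Psi_t\le2(d-1)K^2+2^{o(V)}\le\Psi^*-K^2$. Otherwise, there is $a\in\{1,\dots,\Pi\}^d$ with $\|h-Ga\|_\infty\le2$. By (2), every other index $i_c$ is within distance 3 of the mark belonging to $(a,j)$. By (10), the first coordinate of clause $C$ in $u$ is then $\psi(\sum_bz_{C,b})$.

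If the assignment $(t,a,j)$ violates $C$, this clause contributes $3\Gamma^2$ to $\Psi_t$. Otherwise, by (9), it contributes $(5+o(1/Q))\Gamma^2$. With $\theta'$ denoting the number of violated clauses, we get

$$\Psi_t-\Psi^*=\big(2(\theta-\theta')+1+o(1)\big)\Gamma^2.$$

Conversely, no ruler reads zero in a reading of $(Ga,j)$. Thus, every assignment is represented by a corridor split in its round.

We now apply Theorem 2. If every assignment violates more than $\theta$ clauses, the tree starts with all $LR$ peeling splits, each of which has a leaf as a child. Otherwise, the tree takes a corridor split at depth $Lt$, where $t$ is the first round with a good assignment. Both of its children are internal, since they are impure and contain ruler sites at different heights. The shape of the top $LR$ levels therefore decides the question.

The training set has $k=O(Q)$ classes, which is polylogarithmic in $n$. Its construction takes time $n^{1+\mu}2^{o(V)}$, and $1+\mu\le\omega-\nu$. By (5), $n\le2^{(1+O(1/g))V/\omega}$. For large enough $g$, the total time $n^{\omega-\min\{\epsilon,\nu\}}2^{o(V)}$ is $O(2^{(1-\delta)V})$, with $\delta>0$ independent of $c_0$. □

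## 5 Faster tree building for few classes

We now return to bivariate splits and show that the number of classes in Theorem 3 must grow as $\epsilon$ tends to zero. We count arithmetic operations and evaluations of $\varphi$ at unit cost.

### 5.1 Count vectors in convex position

Fix two attributes. A sample $(x_1,x_2)$ corresponds to the line $ax_1+b=x_2$ in the parameter plane. Every split is realized by an open set of parameters, so we only consider parameters on none of these lines. The *count vector* of $(a,b)$ lists, by class, the numbers of samples with $ax_1+b\le x_2$.

We use hierarchical cuttings [23]. For $n$ lines and $1\le s\le n$, one can compute in time $O(n^2/s)$ a sequence of subdivisions into possibly unbounded triangles, starting with the whole plane. For a constant $\varrho>1$, level $i$ has $O(\varrho^{2i})$ cells, and the interior of each is crossed by at most $n/\varrho^i$ lines. Each cell is divided into $O(1)$ children, and the lists of crossing lines are computed as well. The sequence ends when $n/\varrho^i\le s$. Repeated lines count with multiplicity and are handled by the usual symbolic perturbation.

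By concavity, only vertices of the convex hull of the count vectors need to be evaluated. For fixed $k$, there are polynomially fewer vertices than the quadratic bound on the number of splits would suggest.

**Theorem 6** *Fix $k\ge2$ and let $\delta=1/(k^kk!)$. For $s$ labeled points in the plane, every set of count vectors in convex position has size $O(s^{2-\delta})$.*

*Proof* A *$j$-cube* with base $x$ and non-zero generators $g_1,\dots,g_j$ consists of the points $x+\sum_{i\in J}g_i$ for $J\subseteq\{1,\dots,j\}$.

A set in convex position in $\mathbb{R}^k$ contains no $(k+1)$-cube. Otherwise, take a non-trivial dependence $\sum_i\alpha_ig_i=0$ and a linear function $\ell$ whose unique maximum on the set is at $x+\sum_{\alpha_i>0}g_i$. Then $\ell(g_i)>0$ if $\alpha_i>0$, and $\ell(g_i)<0$ otherwise. This gives the contradiction $\sum_i\alpha_i\ell(g_i)>0$.

Let $M_j(s)$ be the largest size of a set of count vectors of at most $s$ points that contains no $j$-cube. Clearly, $M_1(s)\le1$.

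Let $X$ be such a set without $(j+1)$-cubes, and let $1\le z\le s$. Take a cutting with $O(s^2/z^2)$ cells, each crossed by at most $z$ lines. Assign each element of $X$ to a cell in whose interior it is realized. Remove all bases of $j$-cubes in $X$ whose generators lie in $[-z,z]^k$. Each tuple of generators has at most one base, since two bases would give a $(j+1)$-cube. Thus, at most $(2z+1)^{kj}$ elements are removed.

The remaining elements of one cell form a translate of a set of count vectors of at most $z$ points. Their differences lie in $[-z,z]^k$, so they contain no $j$-cube. Hence,

$$M_{j+1}(s)\le O(s^2/z^2)\,M_j(z)+(2z+1)^{kj}.$$

With $z=s^{1/(kj)}$, induction gives $M_j(s)=O(s^{2-\epsilon_j})$, where $\epsilon_1=1$ and $\epsilon_{j+1}=\epsilon_j/(kj)$. Finally, $\epsilon_{k+1}=\delta$. □

### 5.2 Sharing the search between nodes

**Theorem 7** *A complete greedy bivariate tree can be computed*

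*(a) in time $O(m^2n^2)$ for two classes and any concave impurity measure;*

*(b) in time $O(m^2n^{3-\delta_k})$, with $\delta_k=1/(4k^kk!)$, for any fixed $k$ and any concave impurity measure;*

*(c) in time $O(k^2m^2n^2)$ for classification error and arbitrary $k$.*

*The algorithms in (a) and (b) are black-box algorithms.*

*Proof* We build a hierarchical cutting for every pair of attributes. Starting at the root of the decision tree, we always continue with the larger child and delete the samples of the smaller child. The smaller children are then processed recursively. Their sizes are at most $n/2$ and add up to at most $n$. A bound proportional to $n^\gamma$ with $\gamma\ge2$ for one path therefore holds, up to a factor of two, for the whole tree.

For a cell $\sigma$, let $\mathcal{V}(\sigma)$ be the set of count vectors realized in its interior, counting only current samples whose lines cross $\sigma$. For a child $\sigma'$, let the *offset* $o(\sigma')$ count those of these samples whose lines do not cross $\sigma'$ and which satisfy the rule there. Then

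$$\mathcal{V}(\sigma)=\bigcup_{\sigma'}\big(o(\sigma')+\mathcal{V}(\sigma')\big).\tag{11}$$

A deletion affects only the cells crossed by its line and the offsets of their children. These cells are found from the top down. A cell initially crossed by at most $s$ lines is thus processed at most $s+1$ times, and its level has $O(n^2/s^2)$ cells. With each stored vector or maximum we keep parameters that realize it.

Let $x_0$ be the class counts of the current node. We must minimize the concave function $I(x)+I(x_0-x)$ over the sets $\mathcal{V}(\mathbb{R}^2)$ of all attribute pairs. This function never exceeds $I(x_0)$. If its minimum is smaller, a minimizer gives a split with two non-empty sides. Otherwise, all splits are optimal, and we take any univariate one. Testing for a leaf and partitioning the samples take time $O(mn)$ per node.

(a) Continue the cutting until each cell is crossed by at most one line, and store the vertices of the convex hull of every $\mathcal{V}(\sigma)$. A convex lattice polygon in $[0,s]^2$ has $O(s^{2/3})$ vertices [25]. By (11), a cell can be recomputed from its children in time $O(s^{2/3}\log(2+s))$. One level therefore costs $O(n^2s^{-1/3}\log(2+s))$ along the whole path. The values of $s$ form a geometric progression, so the sum is $O(n^2)$ per attribute pair. Evaluating the vertices at the top of the cutting adds $O(n^{5/3})$.

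(b) Stop the cutting at $s=n^{1/4}$ and store hull vertices only at its last level. There, $\mathcal{V}(\sigma)$ has $O(s^2)$ elements and can be listed in time $O(s^3)$. Its vertices can be identified in time $O(s^4)$, since linear programming in fixed dimension takes linear time [26]. All updates together cost $O(n^2s^3)=O(n^{11/4})$.

In each node, we traverse the cutting, accumulate the offsets and evaluate all stored vertices. By Theorem 6, this costs $O((n/s)^2s^{2-\delta})=O(n^{2-\delta_k})$. The path has at most $n$ nodes.

(c) For classification error, minimizing the impurity amounts to maximizing $x_c-x_{c'}+(x_0)_{c'}$ over count vectors $x$ and pairs of classes $c,c'$. We use the cutting of (a) and store in each cell the maximum of $x_c-x_{c'}$ for each pair. By (11), an update of one cell costs $O(k^2)$. One level costs $O(k^2n^2/s)$, and the sum over all levels is $O(k^2n^2)$. □

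## 6 Conclusion and future work

The method of Bollwein and Westphal allows any number of classes and any concave impurity measure. In this generality, no black-box algorithm improves the worst-case exponents of searching all splits afresh in every node. For gini impurity and entropy, an improvement by other means, with polynomial dependence on the number of classes, would speed up Max-SAT with clauses of unrestricted width. For two classes, or for classification error, the search can instead be shared so well that the depth of the tree disappears from the running time.

Our hard training sets are artificial. They contain repeated points with different labels and rely on very close ties, so they say nothing about typical data or about approximately optimal splits. It would be interesting to determine the exact exponent for small numbers of classes, starting with three. It is also open whether Theorem 5 holds with a constant number of classes.
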